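# LIMITING NORMAL CONES AND THE DIMENSION OF CLOSED SETS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a closed set in $\mathbb R^n$ has zero $k$-dimensional Hausdorff measure near a point, its limiting normal cone there satisfies a balancing condition in every $k$-dimensional plane. For $k=2$, the complement of the cone has convex components. It follows that closed sets satisfying the basic qualification condition of variational analysis obey the dimension inequality for transversal manifolds, with each Hausdorff dimension rounded down to an integer. If such sets also have finite measure in complementary integer dimensions, they are rectifiable near the point. A closed set with a pointed limiting normal cone has dimension at least $\lceil n/2\rceil$, and this bound is sharp.

## 1. INTRODUCTION

Let $C$ be a closed subset of $\mathbb R^n$. A vector $z$ is a *proximal normal* to $C$ at $y\in C$ if, for some $\sigma\ge0$, one has $\langle z,y'-y\rangle\le\sigma|y'-y|^2$ for all $y'\in C$ near $y$. The *limiting normal cone* $M_C(x)$ consists of the limits of proximal normals at points of $C$ tending to $x$. Clarke's normal and tangent cones [1] are its closed convex hull and its polar:

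$$N_C(x)=\operatorname{cl}\operatorname{co}M_C(x),\qquad T_C(x)=M_C(x)^\circ. \tag{1.1}$$

Rockafellar [2] showed that these cones, taken at one point, can dictate the shape of the set nearby. The set is epi-Lipschitzian at $x$ exactly when $T_C(x)$ has interior. Equivalently, $N_C(x)$ is *pointed*, meaning that it contains no pair of opposite nonzero vectors. Under the same interiority hypothesis he obtained a rule for the normals to an intersection.

Following Mordukhovich [3], the calculus has since been rebuilt on the nonconvex cone $M_C(x)$. Its standing hypothesis, for closed sets $C_1,\dots,C_m$ with a common point $x$, is the *basic qualification condition*

$$z_i\in M_{C_i}(x),\quad z_1+\dots+z_m=0\quad\Longrightarrow\quad z_1=\dots=z_m=0. \tag{1.2}$$

This gives the intersection rule [4, Theorem 6.42] and serves as the nonsmooth form of transversality [5, 6]. The geometric conclusions of [2] do not carry over. The Sierpiński gasket has pointed limiting normal cones, yet it has no interior. One may therefore ask what the limiting cone, and condition (1.2) in particular, says about the sets themselves.

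For smooth manifolds, (1.2) forces the codimensions to have sum at most $n$. The same holds for semialgebraic sets, by passing to nearby smooth points. For two arbitrary closed sets, the familiar consequence of (1.2) is that $C_1-C_2$ has interior, so that $C_1\times C_2$ has Hausdorff dimension at least $n$. That is a count in real numbers, like those governing intersections of fractals [7, 8]. It leaves room for two sets of dimension $1.6$ in $\mathbb R^3$.

Our main result is that the count must hold in integers. Writing $\dim$ for Hausdorff dimension, we prove that (1.2) implies

$$\sum_{i=1}^m\bigl(n-\lfloor\dim(C_i\cap W)\rfloor\bigr)\le n \tag{1.3}$$

for every neighborhood $W$ of $x$ (Theorem 4). Thus two closed sets of dimension $1.99$ in $\mathbb R^3$ are not transversal at any common point, however they are placed.

Behind this lies a restriction on the shape of $M_C(x)$ that appears to be new. When $C$ has zero $k$-dimensional measure near $x$, the cone is *balanced* in every $k$-plane (Theorem 1). Balance passes to products of cones (Theorem 2), and it defines an integer, the *rank* of $C$ at $x$. The rank equals $n$ exactly in Rockafellar's case. A set of rank $k$ satisfies a uniform lower bound for $k$-dimensional measure near $x$, and it is rectifiable there if that measure is finite (Theorem 3). Finally, we find the sharp dimension bound for sets with a pointed limiting normal cone (Theorem 5).

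Some earlier results are close to these. When every set is charged codimension one, (1.3) follows from [2] and Bárány's colorful Carathéodory theorem [9]. Eggleston [10] found the least dimension of the residual set of a packing by homothetic triangles, which is a planar problem about three prescribed normals. Our balancing condition resembles the higher convexity of complements of amoebas studied by Henriques [11]. Its description by Hessians and its behavior under products are real counterparts of results of Słodkowski [12]; see also Harvey and Lawson [13]. For that step we use the theorem on sums from viscosity theory [14].

## 2. BALANCE OF THE NORMAL CONE

Let $B$ be the closed unit ball and $\pi_E$ the orthogonal projection on a subspace $E$. Hausdorff measure $\mathcal H^k$ and content $\mathcal H^k_\infty$ are defined by sums of $k$th powers of diameters. A *cone* will mean a nonempty closed set stable under multiplication by nonnegative scalars. It need not be convex.

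Three facts follow directly from the definitions. If a $C^2$ function has a local maximum relative to $C$ at $y$, its gradient there is a proximal normal. The multifunction $M_C$ has closed graph. The limiting normal cone of a product of sets is the product of their limiting normal cones.

For $1\le k\le n$, call a cone $K\subset\mathbb R^n$ *$k$-balanced* if

$$0\in\operatorname{co}\{u\in E:\ |u|=1,\ z+\delta u\in K\} \tag{2.1}$$

for every $k$-dimensional subspace $E$, every $z\in K$ and every $\delta>0$. The set in braces is compact. Hence (2.1) says that, for each unit vector $e\in E$, this set contains some $u$ with $\langle u,e\rangle\ge0$.

The property weakens as $k$ increases, and every cone is regarded as $k$-balanced for $k>n$. A subspace is $k$-balanced exactly when its codimension is less than $k$. The only 1-balanced cone is $\mathbb R^n$. At the other extreme,

$$K\text{ is }n\text{-balanced}\iff 0\in\operatorname{co}\{u\in K:\ |u|=1\}. \tag{2.2}$$

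The forward implication is the case $z=0$ of (2.1). For the converse, use $u=\pm z/|z|$ when $\delta\le|z|$. When $\delta>|z|$, every ray of $K$ crosses the sphere of radius $\delta$ about $z$. The convex hull of the crossing points contains $0$. If $z\ne0$ it also contains $z+\delta z/|z|$, so in either case it contains $z$.

**THEOREM 1.** *Let $x\in C$ and $1\le k\le n$. Suppose that, for some neighborhood $W$ of $x$, the set $\pi_E(C\cap W)$ has measure zero in $E$ for a dense set of $k$-dimensional subspaces $E$. Then $M_C(x)$ is $k$-balanced. This holds in particular if $\mathcal H^k(C\cap W)=0$.*

*Proof.* Fix $\delta>0$. First let $E$ belong to the dense set, write $\pi=\pi_E$, and let $z$ be a proximal normal at a point $y_0\in C\cap\operatorname{int}W$. Choose $r>0$ and $\sigma>0$ so that $D=C\cap(y_0+rB)$ lies in $W$ and

$$h(y)=\langle z,y-y_0\rangle-\sigma|y-y_0|^2$$

is negative on $D\setminus\{y_0\}$. Define on $E$ the Lipschitzian envelope

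$$g(\xi)=\max_{y\in D}\,\{h(y)-\delta|\xi-\pi y|\}. \tag{2.3}$$

It attains its maximum value $0$ at $\xi_0=\pi y_0$. Therefore $0$ belongs to Clarke's generalized gradient $\partial g(\xi_0)$.

By [15, Theorem 2.5.1], $\partial g(\xi_0)$ is the convex hull of the limits of gradients $\nabla g(\xi_j)$, where $\xi_j\to\xi_0$ avoids any prescribed null set. We prescribe the null set $\pi D$.

Take such a sequence, and let $y_j$ attain the maximum in (2.3) for $\xi_j$. Since $h(y_j)\ge g(\xi_j)\to0$, we have $y_j\to y_0$. Put

$$u_j=(\xi_j-\pi y_j)/|\xi_j-\pi y_j|.$$

The function $\xi\mapsto h(y_j)-\delta|\xi-\pi y_j|$ touches $g$ from below at $\xi_j$, so $\nabla g(\xi_j)=-\delta u_j$.

For large $j$, the function $y\mapsto h(y)-\delta|\xi_j-\pi y|$ is smooth near $y_j$ and has a local maximum there relative to $C$. Its gradient

$$z-2\sigma(y_j-y_0)+\delta u_j$$

is thus a proximal normal at $y_j$. The limit $u$ of the $u_j$ therefore satisfies $z+\delta u\in M_C(y_0)$. This proves (2.1) for the cone $M_C(y_0)$ and the present $z$ and $E$.

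Now let $z\in M_C(x)$ and $E$ be arbitrary. Approximate $z$ by proximal normals at points tending to $x$, and approximate $E$ from the dense set. By Carathéodory's theorem, each instance of (2.1) just proved involves at most $k+1$ unit vectors. Pass to a subsequence along which these vectors and their weights converge. The closed graph of $M_C$ gives (2.1) for $M_C(x)$. ∎

**COROLLARY 1.** *A $k$-balanced cone that misses all but one of the facets of a $k$-simplex misses the whole simplex. The complement of a 2-balanced cone has convex components. In particular, if $\mathcal H^2(C\cap W)=0$ for a neighborhood $W$ of $x$, then every component of $\mathbb R^n\setminus M_C(x)$ is convex.*

*Proof.* Let $K$ be the cone and $S$ the simplex. Suppose that $K$ misses the facets through the vertex $b$ but meets $S$. Dilate $S$ slightly from $b$ to a simplex $S'$ whose facets through $b$ still miss $K$. Let $l$ be an affine function that vanishes on the remaining facet of $S'$ and is positive at $b$. Then $l$ is positive on $S$.

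For small $\alpha>0$, the maximum of $l+\alpha|\cdot|^2$ over $K\cap S'$ is attained where $l>0$, hence in the relative interior of $S'$. By (2.1), the maximizer is a convex combination of other points of $K\cap S'$. This contradicts strict convexity.

For $k=2$ it follows that $[a,c]$ misses $K$ whenever $[a,b]$ and $[b,c]$ do; the collinear case is trivial. Induction along a polygonal path shows that each component of the complement is convex. ∎

This convexity already has a use outside optimization.

**COROLLARY 2.** *Let $n\ge2$, and let $P$ be a scalar linear differential operator with real analytic coefficients and principal symbol $p$. Let $f$ be a distribution with $Pf=0$ near a point $x$ of its support. If $p(x,\cdot)$ does not vanish identically on any hyperplane through $0$, then $\operatorname{supp}f$ has positive $\mathcal H^2$ measure in every neighborhood of $x$.*

*Proof.* Let $C$ be the part of the support in a small closed ball about $x$. Holmgren's theorem [16, Theorem 8.6.5] says that normals to the support are characteristic. Thus $M_C(x)$ lies in the proper algebraic cone $V=\{z:p(x,z)=0\}$. The complement of $M_C(x)$ is consequently dense and has finitely many components $\Omega_1,\dots,\Omega_q$.

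If the conclusion fails, these components are convex. Separate $\Omega_1$ from each of the others by a hyperplane through $0$. Every point of $\partial\Omega_1$ lies in the closure of another component, hence in one of these hyperplanes. One hyperplane therefore meets $\partial\Omega_1\subset V$ in positive $(n-1)$-dimensional measure, and $p(x,\cdot)$ vanishes on it. ∎

*Counterexample 1.* A balanced normal cone need not contain a line, so Theorem 1 is not explained by the presence of a normal subspace.

We use a rule that will be needed again. Suppose that $V$ is open and $V\setminus C$ is a disjoint union of open convex polyhedra. Then

$$\text{every nonzero proximal normal at a point of }C\cap V\text{ is an inner normal to one of their facets.} \tag{2.4}$$

Indeed, such a normal at $y$ points to the center of a small open ball in $V\setminus C$ whose boundary contains $y$. The ball lies in one polyhedron, and a facet through $y$ must be tangent to it.

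Let $C$ be the Sierpiński gasket and $x$ a point of it inside the outer triangle. By (2.4), $M_C(x)$ consists of three rays at angles of $120^\circ$. This cone is both 2-balanced and pointed, while $T_C(x)=\{0\}$.

## 3. PRODUCTS OF BALANCED CONES

The product of two sets of dimension less than $2$ can have dimension close to $4$. Nevertheless its normal cone is 3-balanced, as if the factors were curves. To prove this we express balance as a second-order condition.

**LEMMA.** *Let $d\ge0$ be an integer. A cone $K\subset\mathbb R^n$ is $(d+1)$-balanced if and only if every $C^2$ function with a local maximum relative to $K$ has a Hessian with at most $d$ positive eigenvalues at the maximum point.*

*Proof.* Both conditions are vacuous for $d\ge n$, so assume $d<n$.

*Necessity.* Suppose that $\varphi$ has a local maximum relative to $K$ at $z$, and that its Hessian there is positive definite on a $(d+1)$-dimensional subspace $E$. Then $\varphi$ is strictly convex on $z+E$ near $z$. This contradicts (2.1) for small $\delta$.

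*Sufficiency.* Suppose that (2.1) fails for $z$, $\delta$ and a $(d+1)$-dimensional $E$. By separation, there is $e\in E$ with $\langle e,u\rangle<-\delta$ for all unit $u\in E$ such that $z+\delta u\in K$. Put

$$\varphi(p)=\langle e,p-z\rangle+|p-z|^2-\lambda\operatorname{dist}(p-z,E)^2.$$

On the compact set $\{p\in K:|p-z|=\delta\}$, this function is negative where $p-z\in E$. It is therefore negative on the whole set for large $\lambda$. Since $\varphi(z)=0$, it has a local maximum relative to $K$ inside the ball $z+\delta B$. Its Hessian is positive definite on $E$, contrary to assumption. ∎

**THEOREM 2.** *If the cone $K_i\subset\mathbb R^{n_i}$ is $(d_i+1)$-balanced for $i=1,\dots,m$, then $K_1\times\dots\times K_m$ is $(d_1+\dots+d_m+1)$-balanced.*

*Proof.* Let a $C^2$ function $\varphi$ have a local maximum relative to the product, and let $A$ be its Hessian there. Apply the theorem on sums [14, Theorem 3.2] to the zero functions on the closed sets $K_i$, with test function $-\varphi$.

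For every $\varepsilon>0$ it gives symmetric matrices $X_i$ with

$$A-\varepsilon A^2\le\operatorname{diag}(X_1,\dots,X_m). \tag{3.1}$$

Moreover, each $X_i$ is a limit of symmetric matrices $X$ for which there are a point $q\in K_i$ and a vector $v$ such that

$$\langle v,q'-q\rangle+\tfrac12\langle X(q'-q),q'-q\rangle\le o(|q'-q|^2)\quad\text{as }q'\to q\text{ in }K_i. \tag{3.2}$$

For any $\eta>0$, (3.2) yields a quadratic function with Hessian $X-\eta I$ and a local maximum relative to $K_i$. By the Lemma, $X-\eta I$ has at most $d_i$ positive eigenvalues. This property is preserved under limits, so it holds for $X$ and for $X_i$.

By (3.1), the matrix $A-\varepsilon A^2$ has at most $d_1+\dots+d_m$ positive eigenvalues. Let $\varepsilon\to0$ and apply the Lemma again. ∎

*Remark.* Take $n+1$ cones in $\mathbb R^n$ satisfying (2.2). Their product is $n^2$-balanced, so it meets the $n^2$-dimensional subspace $\{z_1+\dots+z_{n+1}=0\}$ outside the origin. This is the colorful Carathéodory theorem of [9].

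## 4. RANK AND RECTIFIABILITY

Define the *rank* $k_C(x)$ as the least integer $d\ge0$ such that $M_C(x)$ contains a $(d+1)$-balanced cone. It lies between $0$ and $n$, and it is $0$ exactly when $M_C(x)=\mathbb R^n$. Theorem 1 gives

$$k_C(x)\le\lfloor\dim(C\cap W)\rfloor\quad\text{for every neighborhood }W\text{ of }x. \tag{4.1}$$

Taking $z=0$ in (2.1), we see that for any subspace $L$,

$$0\notin\operatorname{co}\{u\in L\cap M_C(x):|u|=1\}\quad\Longrightarrow\quad k_C(x)\ge\dim L. \tag{4.2}$$

For example, let $L$ be the span of $T_C(x)$, and let $v$ lie in the relative interior of $T_C(x)$. Then $\langle z,v\rangle<0$ for every nonzero $z\in L\cap M_C(x)$. Hence

$$\dim T_C(x)\le k_C(x).$$

The rank of a smooth manifold is therefore its dimension. The gasket of Counterexample 1 has rank $1$, so the last inequality can be strict.

By (1.1), (2.2) and separation, $k_C(x)=n$ exactly when $T_C(x)$ has interior. By [2, Theorem 3], these are the epi-Lipschitzian points. Corollary 1 supplies a lower bound of another kind: $k_C(x)\ge2$ whenever some connected set of vectors outside $M_C(x)$ has $0$ in its convex hull.

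The next theorem describes what remains of the epi-Lipschitzian property at lower ranks. At rank $n$ the conclusion of [2] is stronger.

**THEOREM 3.** *Let $k$ be an integer with $1\le k\le k_C(x)$.*

*(a) There is $c>0$ such that*

$$\mathcal H^k_\infty\bigl(C\cap(y+rB)\bigr)\ge cr^k\quad\text{for all }y\in C\cap(x+cB),\ 0<r<c.$$

*(b) If $C$ has finite $\mathcal H^k$ measure in some neighborhood of $x$, then $C$ is $k$-rectifiable near $x$. That is, its intersection with some neighborhood of $x$ is covered, apart from an $\mathcal H^k$-null set, by countably many Lipschitzian images of $\mathbb R^k$.*

*Proof.* Given a finite Borel measure $\mu$, call a point $y$ *light* if $\mu(y+tB)\le t^k$ for all $t>0$. Call a ball $y+rB$ *$\varepsilon$-thin* if $y\in C$, $|y-x|\le\varepsilon$, $0<r\le\varepsilon$, and there is a finite Borel measure $\mu$ such that:

(i) $\mu(y+tB)\le\varepsilon t^k$ for all $t\ge r$;

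(ii) the light points of $C\cap(y+rB)$ have a null projection on each member of a dense set of $k$-dimensional subspaces.

We shall prove that no ball is $\varepsilon$-thin when $\varepsilon$ is small enough. Both conclusions will follow from this.

Suppose instead that $\varepsilon$-thin balls exist for every $\varepsilon>0$. Let $K$ be the set of vectors $z$ such that, for every $\varepsilon>0$, some $\varepsilon$-thin ball $y+rB$ satisfies

$$\langle z,y'-y\rangle\le\varepsilon r\quad\text{for all }y'\in C\cap(y+rB). \tag{4.3}$$

Then $K$ is closed, contains $0$, and is stable under positive multiples. We show that it is a $k$-balanced cone in $M_C(x)$, which contradicts $k\le k_C(x)$.

*Step 1: $K\subset M_C(x)$.* Given (4.3), maximize

$$\langle z,y'-y\rangle-2\varepsilon|y'-y|^2/r$$

over $y'\in C\cap(y+rB)$. The function vanishes at $y$ and is negative at points of $C$ on the bounding sphere. The maximum is therefore attained inside the ball. It gives a proximal normal within $4\varepsilon$ of $z$, at a point within $2\varepsilon$ of $x$. Let $\varepsilon\to0$.

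*Step 2: an envelope.* Fix $z\in K$, $\delta>0$, a $k$-dimensional subspace $E$ and a unit vector $e\in E$. We must find a unit vector $u_0\in E$ with $\langle u_0,e\rangle\ge0$ and $z+\delta u_0\in K$.

Fix $\alpha\in(0,\frac12)$ and put $\rho=\min\{\alpha/(12\delta),1/3\}$. Take $\varepsilon>0$ with

$$\varepsilon\le\delta\alpha\rho/4,\qquad 2\varepsilon\le\alpha,\qquad 2^k\sqrt\varepsilon\le\alpha^{k+1}. \tag{4.4}$$

One further restriction on $\varepsilon$, depending only on $\alpha,\delta,k$, will be imposed below.

Choose an $\varepsilon$-thin ball satisfying (4.3), with its measure $\mu$. By (ii), choose a subspace $E'$ on which the light points of $C$ in the ball have a null projection, and a unit vector $e'\in E'$, so that $\|\pi_{E'}-\pi_E\|<\alpha$ and $|e'-e|<\alpha$. Write $\pi=\pi_{E'}$.

Translate and dilate so that the ball becomes $B$, and multiply the transported measure by $r^{-k}$. This preserves lightness and the bound in (i). Keeping the names $C$ and $\mu$, define on $E'$

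$$g(\xi)=\max_{y\in C\cap B}\{\langle z,y\rangle-\alpha|y|^2-\delta|\xi-\pi y|\}. \tag{4.5}$$

This function has Lipschitz constant at most $\delta$, and $-\delta|\xi|\le g(\xi)\le\varepsilon$.

Consider the cylinder

$$Q=\{\eta+te':\ \eta\in E',\ \eta\perp e',\ |\eta|\le\alpha\rho/4,\ 0\le t\le\rho\}\subset2\rho B.$$

Along each of its segments parallel to $e'$, the increment of $g$ is at most $\varepsilon+\delta\alpha\rho/4\le\delta\alpha\rho/2$. The mean of $\langle\nabla g,e'\rangle$ over $Q$ is thus at most $\delta\alpha/2$. Since $\langle\nabla g,e'\rangle\ge-\delta$ almost everywhere, the set

$$Q_0=\{\xi\in Q:\ \nabla g(\xi)\text{ exists and }\langle\nabla g(\xi),e'\rangle\le\delta\alpha\}$$

occupies at least the fraction $\alpha/4$ of $Q$.

Let $\nu$ be the image under $\pi$ of the restriction of $\mu$ to $2B$. Its mass is at most $2^k\varepsilon$. By the Hardy–Littlewood weak-type inequality,

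$$\nu(\xi+tB)\le\sqrt\varepsilon\,t^k\quad\text{for all }t>0 \tag{4.6}$$

holds outside a subset of $E'$ of measure at most $c_k\sqrt\varepsilon$. Require $\varepsilon$ to be so small that this is less than $\alpha/4$ times the measure of $Q$. We can then choose $\xi\in Q_0$ which satisfies (4.6) and is not the projection of a light point of $C\cap B$.

*Step 3: a new thin ball.* Let $y^*$ attain the maximum in (4.5) for this $\xi$, and put $s=|\xi-\pi y^*|$. Then

$$\alpha|y^*|^2+\delta s\le\varepsilon-g(\xi)\le3\delta\rho,$$

so $|y^*|\le\frac12$ and $s\le1$.

If $s\le t\le1$, the ball $y^*+tB$ lies in $2B$ and projects into $\xi+2tB$. If $t\ge1$, it lies in $2tB$. Using (4.6) in the first case and (i) in the second, we obtain

$$\mu(y^*+tB)\le2^k\sqrt\varepsilon\,t^k\le\alpha^{k+1}t^k\quad\text{for all positive }t\ge s. \tag{4.7}$$

If $s=0$, then $y^*$ would be a light point projecting to $\xi$. Hence $s>0$.

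Put $r^*=\alpha s$. The ball $y^*+r^*B$ lies in $B$, so it inherits (ii). For $t\ge r^*$, applying (4.7) with radius $t/\alpha$ gives $\mu(y^*+tB)\le\alpha t^k$. In the original coordinates this ball is therefore $\alpha$-thin.

*Step 4: a new normal.* Let $u=(\xi-\pi y^*)/s$. As in Theorem 1, $\nabla g(\xi)=-\delta u$. Since $\xi\in Q_0$, we have $\langle u,e'\rangle\ge-\alpha$.

Let $y=y^*+w\in C$ with $|w|\le r^*$. Then

$$|\xi-\pi y|\le s-\langle u,w\rangle+\frac{|w|^2}{2s},\qquad |y|^2-|y^*|^2\le2|w|.$$

The maximality of $y^*$ now gives

$$\langle z+\delta u,w\rangle\le2\alpha|w|+\frac{\delta|w|^2}{2s}\le(2+\delta)\alpha r^*. \tag{4.8}$$

Let $\alpha\to0$ along a sequence for which $u$ converges, say to $u_0$. Then $u_0$ is a unit vector of $E$ with $\langle u_0,e\rangle\ge0$. Step 3 and (4.8) show that $z+\delta u_0\in K$. Thus $K$ is $k$-balanced, which is the desired contradiction.

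*Step 5: the conclusions.* Fix $\varepsilon>0$ for which no ball is $\varepsilon$-thin.

For (a), let $y\in C\cap(x+\varepsilon B)$ and $0<r\le\varepsilon$. Suppose that $C\cap(y+rB)$ has content less than $\varepsilon r^k/2$. Cover it by balls $a_i+s_iB$ with $s_i>0$ and $\sum s_i^k<\varepsilon r^k/2$. Let $\mu$ give mass $2s_i^k$ to each center $a_i$. Then (i) holds, and no covered point is light. The ball $y+rB$ is thus $\varepsilon$-thin, which is impossible. This proves (a) with $c=\varepsilon/2$.

For (b) we may assume $k<n$. Let $W$ be an open ball about $x$, of radius at most $\varepsilon$, with $\mathcal H^k(C\cap W)<\infty$. Split $C\cap W$ into disjoint Borel sets $R$ and $P$, with $R$ rectifiable and $P$ purely unrectifiable [7, Theorem 15.6]. We use two classical facts.

- The upper limit of $t^{-k}\mathcal H^k(R\cap(y+tB))$ as $t\to0$ is at least $1$ at $\mathcal H^k$-almost every point of $R$. It is $0$ at $\mathcal H^k$-almost every point outside $R$ [7, Theorem 6.2].
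- Almost every $k$-dimensional orthogonal projection of $P$ is null. This is the Besicovitch–Federer theorem [7, Theorem 18.1].

If $\mathcal H^k(P)>0$, the first fact gives $y\in P$ and $r\le\varepsilon$ with $y+2rB\subset W$ and

$$2\mathcal H^k(R\cap(y+2rB))\le\varepsilon r^k.$$

Let $\mu$ be twice the restriction of $\mathcal H^k$ to $R\cap(y+2rB)$. Then (i) holds. Almost no point of $R\cap(y+rB)$ is light, so the second fact gives (ii). We again have an $\varepsilon$-thin ball. Therefore $\mathcal H^k(P)=0$. ∎

*Counterexample 2.* Finite measure cannot be replaced by $\sigma$-finite measure in (b). Let $Z$ be the Cantor set obtained from the unit square by repeatedly keeping the four corner squares of one quarter the side. For each square in the construction, add its boundary and the four segments across it that contain the inner sides of its successors.

The resulting closed set $C$ has $\sigma$-finite length. Its complement in the open unit square is a disjoint union of open rectangles. At a point $x\in Z$ inside the unit square, (2.4) confines $M_C(x)$ to the coordinate axes, so $k_C(x)=1$. Yet every neighborhood of $x$ contains a purely unrectifiable part of $Z$ of positive length.

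## 5. AN INEQUALITY FOR TRANSVERSAL SETS

We now combine Theorems 1 and 2. The statement is given for a general subspace of multipliers, so that it covers inverse images as well as intersections.

**THEOREM 4.** *For $i=1,\dots,m$, let $C_i\subset\mathbb R^{n_i}$ be closed, let $x_i\in C_i$, and let $W_i$ be a neighborhood of $x_i$. If a subspace $L$ meets $M_{C_1}(x_1)\times\dots\times M_{C_m}(x_m)$ only at the origin, then*

$$\dim L\le\sum_{i=1}^mk_{C_i}(x_i)\le\sum_{i=1}^m\lfloor\dim(C_i\cap W_i)\rfloor. \tag{5.1}$$

*In particular, the qualification condition (1.2) implies*

$$\sum_{i=1}^m\bigl(n-k_{C_i}(x)\bigr)\le n, \tag{5.2}$$

*and hence (1.3).*

*Proof.* Write $k_i=k_{C_i}(x_i)$, and choose a $(k_i+1)$-balanced cone in each $M_{C_i}(x_i)$. By Theorem 2, their product is $(\sum k_i+1)$-balanced. By (2.1) at $z=0$, it meets every subspace of dimension greater than $\sum k_i$ outside the origin. This proves the first inequality in (5.1), and the second is (4.1).

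For (5.2), take $L=\{z_1+\dots+z_m=0\}$, which has dimension $n(m-1)$. ∎

When the dimensions are complementary, transversality forces rectifiability.

**COROLLARY 3.** *Suppose that (1.2) holds and that each $C_i$ has finite $\mathcal H^{d_i}$ measure near $x$, where the integers $d_i\in[0,n]$ satisfy $\sum(n-d_i)=n$. Then each $C_i$ has rank $d_i$ at $x$ and is $d_i$-rectifiable near $x$.*

*Proof.* By (4.1), $k_{C_i}(x)\le d_i$ for each $i$. By (5.2), equality must hold throughout. Apply Theorem 3(b) when $d_i\ge1$. When $d_i=0$, the set is finite near $x$. ∎

The inequality also has a form in which no normal cone appears.

**COROLLARY 4.** *Let $C=C_1\times\dots\times C_m$ be a product of closed sets in Euclidean spaces, and let $F$ be a $C^1$ mapping into $\mathbb R^N$ defined near $x\in C$. Suppose that, for some $c>0$,*

$$F\bigl(C\cap(y+rB)\bigr)\supset F(y)+crB$$

*for all $y\in C$ near $x$ and all small $r>0$. Then $N\le\sum\lfloor\dim C_i\rfloor$.*

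*Proof.* Let $z$ be a proximal normal at $y$ near $x$, and let $\lambda\in\mathbb R^N$ be a unit vector. Choose $y_r\in C\cap(y+rB)$ with $F(y_r)=F(y)+cr\lambda$. Then

$$cr=\langle DF(y)^*\lambda,y_r-y\rangle+o(r)\le|DF(y)^*\lambda-z|\,r+o(r).$$

Hence $|DF(y)^*\lambda-z|\ge c$. In the limit, $DF(x)^*\lambda$ has distance at least $c$ from $M_C(x)$. The range of $DF(x)^*$ thus has dimension $N$ and meets $M_C(x)$ only at $0$. Apply Theorem 4. ∎

*Remark.* It is not enough that $F(C)$ have interior, since the sum of two middle-third Cantor sets is an interval.

*Remark.* Theorem 5 of [2] concerns a set $D\cap F^{-1}(C)$, with $C\subset\mathbb R^n$ and $J=DF(u)$. The corresponding condition on limiting cones is that $z\in M_C(F(u))$ and $-J^*z\in M_D(u)$ force $z=0$. With $L=\{(-J^*z,z):z\in\mathbb R^n\}$, Theorem 4 gives

$$k_D(u)+k_C(F(u))\ge n.$$

The interiority hypothesis of [2] lies at the extreme where the second term alone equals $n$.

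## 6. POINTED NORMAL CONES

For $m\ge2$, say that a cone is *$m$-pointed* if $m$ of its vectors, not necessarily distinct, can have sum zero only when all are zero. The case $m=2$ is ordinary pointedness. For $m>n$, Carathéodory's theorem shows that $M_C(x)$ is $m$-pointed exactly when $T_C(x)$ has interior. These conditions therefore lead from pointedness of the limiting cone to Rockafellar's hypothesis on Clarke's cone.

**THEOREM 5.** *If $M_C(x)$ is $m$-pointed, then*

$$k_C(x)\ge n-\lfloor n/m\rfloor, \tag{6.1}$$

*and $C$ has positive Hausdorff measure of dimension $n-\lfloor n/m\rfloor$ in every neighborhood of $x$. In particular, a pointed limiting normal cone forces dimension at least $\lceil n/2\rceil$.*

*The bound is sharp. For $2\le m\le n$ and $\varepsilon>0$, there is a compact set $C\subset\mathbb R^n$ with an $m$-pointed limiting normal cone at some point and with $\dim C<n-\lfloor n/m\rfloor+\varepsilon$.*

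*Proof.* Condition (1.2) holds for $m$ copies of $C$, so (5.2) gives $m(n-k_C(x))\le n$. This is (6.1), and Theorem 3(a) gives the positive measure.

For sharpness we first construct a set in $\mathbb R^m$. Fix a small $\eta>0$. Choose a finite set $\Sigma$ of unit vectors that is $\eta$-dense in the sphere and in which any $m$ distinct vectors are linearly independent. Such a set is obtained by perturbing a finer net into general position.

Let $\Delta$ be an $m$-simplex of diameter at most $r$, with a vertex $a$. Write

$$\Delta=\{y:\ \langle v_i,y-a\rangle\le t_i,\ i=0,\dots,m\},\qquad|v_i|=1.$$

Choose $v_i'\in\Sigma$ with $|v_i'-v_i|\le\eta$, and put

$$P=\{y:\ \langle v_i',y-a\rangle<t_i-2\eta r,\ i=0,\dots,m\}.$$

The closure of $P$ misses $\partial\Delta$. By convexity, either $P$ misses $\Delta$, in which case we discard it, or its closure lies in the interior of $\Delta$, in which case we call $P$ a *hole*.

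In both cases every point of $\Delta\setminus P$ is within $3\eta r$ of a facet hyperplane of $\Delta$. Thus $\Delta\setminus P$ meets $O(\eta^{1-m})$ cubes of a grid whose cubes have diameter $\eta r$. Cut these cubes by the $2m+2$ hyperplanes above and triangulate the pieces. This expresses $\Delta\setminus P$ as a union of at most $\gamma\eta^{1-m}$ simplices with disjoint interiors and diameter at most $\eta r$. The constant $\gamma\ge1$ depends only on $m$.

Start with a simplex $\Delta_0$ of diameter $1$ and repeat this operation indefinitely on all the simplices produced. Let $G$ be $\Delta_0$ with all the holes removed. For every $j$, the compact set $G$ is covered by at most $(\gamma\eta^{1-m})^j$ sets of diameter at most $\eta^j$.

The holes are disjoint open sets whose closures lie in the connected set $\operatorname{int}\Delta_0$. They cannot cover it, so there is a point $x_0\in G\cap\operatorname{int}\Delta_0$. By (2.4), $M_G(x_0)$ lies in the rays through $-\Sigma$. The choice of $\Sigma$ makes this cone $m$-pointed.

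Now let $l=\lfloor n/m\rfloor$ and

$$C=G^l\times[-1,1]^{n-lm},\qquad x=(x_0,\dots,x_0,0).$$

The cone $M_C(x)=M_G(x_0)^l\times\{0\}$ is $m$-pointed, as one checks in each factor. Taking products of the covers gives

$$\dim C\le n-l+\frac{l\log\gamma}{\log(1/\eta)}.$$

The last term is less than $\varepsilon$ when $\eta$ is small. ∎

## REFERENCES

1. F. H. Clarke, Generalized gradients and applications, *Trans. Amer. Math. Soc.* **205** (1975), 247–262.
2. R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$, *Nonlinear Anal.* **3** (1979), 145–154.
3. B. S. Mordukhovich, Maximum principle in the problem of time optimal response with nonsmooth constraints, *J. Appl. Math. Mech.* **40** (1976), 960–969.
4. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.
5. A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Found. Comput. Math.* **9** (2009), 485–513.
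6. A. D. Ioffe, *Variational Analysis of Regular Mappings*, Springer, 2017.
7. P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
8. C. G. Moreira and J.-C. Yoccoz, Stable intersections of regular Cantor sets with large Hausdorff dimensions, *Ann. of Math.* **154** (2001), 45–96.
9. I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.* **40** (1982), 141–152.
10. H. G. Eggleston, On closest packing by equilateral triangles, *Proc. Cambridge Philos. Soc.* **49** (1953), 26–30.
11. A. Henriques, An analogue of convexity for complements of amoebas of varieties of higher codimension, an answer to a question asked by B. Sturmfels, *Adv. Geom.* **4** (2004), 61–73.
12. Z. Słodkowski, Local maximum property and $q$-plurisubharmonic functions in uniform algebras, *J. Math. Anal. Appl.* **115** (1986), 105–130.
13. F. R. Harvey and H. B. Lawson, Dirichlet duality and the nonlinear Dirichlet problem, *Comm. Pure Appl. Math.* **62** (2009), 396–443.
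14. M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* **27** (1992), 1–67.
15. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.
16. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
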